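# A short proof of efficient learning with time-series privileged information

Claude

*Autonomous unpublished manuscript*

## Abstract

When training samples are few, measurements taken between a baseline and an outcome can improve prediction, even if they are unavailable at test time. Jung and Johansson (2022) made this precise for latent linear-Gaussian systems with a representation known up to a linear transform: the risk of direct regression exceeds that of stepwise regression by an expected conditional variance. We give a short, self-contained proof of this identity. Using one coin toss per time step, we construct a mirrored copy of the training set which has the same distribution and the same stepwise fit. Averaged over the coins, direct regression on the copy equals stepwise regression on the original, and the theorem follows by expanding a square. The argument needs no case distinctions and no assumptions on rank, sample size, moments or isotropy.

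## 1 Introduction

Training data often contain more than a deployed model will see. A study of disease progression, for example, may record every follow-up visit, although forecasts must be made at the first. *Learning using privileged information* (Vapnik and Vashist, 2009) aims to turn such records into better predictions.

Karlsson et al. (2022) proposed *learning using privileged time series* (LuPTS), which regresses each state on the previous one and composes the fitted maps. For linear-Gaussian systems, they proved that its risk never exceeds that of ordinary least squares (OLS). Jung and Johansson (2022, Theorem 1) extended the guarantee to latent systems with nonlinear observations.

The only earlier proof known to us spans both papers. Karlsson et al. first find the conditional mean of each state given the previous state and all fitted coefficients, using a mirror symmetry of the residuals. A second lemma gives the conditional mean of OLS, and a Rao–Blackwell argument gives the risk. Jung and Johansson reduce their theorem to this result through an invariance lemma and a case analysis over sample size and dimensions. That reduction adds a full-rank assumption which is absent from the theorem's statement.

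**Contributions.** We replace these steps by a single coupling (Section 3.2; the complete proof is Appendix A). The idea of mirroring is due to Karlsson et al. What we add is to mirror the *entire future* of each time point, independently at random. This leaves every fitted coefficient unchanged and exhibits LuPTS as a finite average of OLS estimates, so that no conditional distribution given the coefficients has to be analyzed. We obtain the theorem as stated, including the rank-deficient case. As a by-product, we show that each additional privileged time point weakly lowers the risk under any convex loss.

## 2 Prediction from latent time series

We wish to predict an outcome $Y\in\mathbb R^q$ from a baseline observation $X_1$. The training set $D$ consists of $m\ge1$ independent draws $(x_{i,1},\dots,x_{i,T},y_i)$ from a distribution $p$, where time points $2,\dots,T$ are privileged. A learner $\mathscr A$ with output $\hat h=\mathscr A(D)$ has expected risk

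$$
\overline R(\mathscr A):=\mathbb E\,\|\hat h(X_1)-Y\|^2\in[0,\infty],
$$

where the test pair $(X_1,Y)\sim p$ is independent of $D$.

**Assumption 1 (Latent linear-Gaussian system).** *The observations are $X_t=\Psi(Z_t)$, where $\Psi$ is injective with left inverse $\Phi$. The latent states $Z_t\in\mathbb R^d$ and the outcome satisfy*

$$
Z_{t}=A_{t-1}^\top Z_{t-1}+\epsilon_{t}\quad(2\le t\le T),\qquad Y=\beta^\top Z_T+\epsilon_{T+1}.
$$

*Here $Z_1,\epsilon_2,\dots,\epsilon_{T+1}$ are independent, $Z_1$ has any distribution, and $\epsilon_t\sim\mathcal N(0,\Sigma_t)$.*

Jung and Johansson take $\Sigma_t=\sigma_t^2I$. We allow any covariance matrices, including singular ones, since the proof is the same.

Because $Z_1$ is arbitrary, least-squares predictions need not have finite moments. We therefore write the conditional variance of a random vector $V\in\mathbb R^q$ as

$$
\mathrm{Var}(V\mid W)=\inf_{c\in\mathbb Q^q}\mathbb E\big[\|V-c\|^2\mid W\big].\tag{1}
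$$

This is the usual conditional variance, summed over coordinates, wherever the conditional second moment is finite. It is $+\infty$ elsewhere.

## 3 Efficient learning by averaging over mirrored data

### 3.1 Learning with a fixed representation or kernel

Both learners use a representation $\hat\Phi$ with values in $\mathbb R^{\hat d}$. Let $\mathbf Z_t$, $\hat{\mathbf Z}_t$ and $\mathbf Y$ be the matrices whose $i$-th rows are $\Phi(x_{i,t})^\top$, $\hat\Phi(x_{i,t})^\top$ and $y_i^\top$. We write $\dagger$ for the Moore–Penrose inverse. Products are ordered by increasing time index, and empty products equal $I$.

**Classical learning.** The learner $\mathscr A_{\mathrm C}$ returns $\hat h_{\mathrm C}=\hat\theta_{\mathrm C}^\top\hat\Phi$, where

$$
\hat\theta_{\mathrm C}=(\hat{\mathbf Z}_1^\top\hat{\mathbf Z}_1)^\dagger\hat{\mathbf Z}_1^\top\mathbf Y.\tag{2}
$$

**Generalized LuPTS.** The learner $\mathscr A_{\mathrm P}$ returns $\hat h_{\mathrm P}=\hat\theta_{\mathrm P}^\top\hat\Phi$, where

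$$
\hat\theta_{\mathrm P}=\hat A_1\cdots\hat A_{T-1}\hat\beta,\qquad
\hat A_t=(\hat{\mathbf Z}_t^\top\hat{\mathbf Z}_t)^\dagger\hat{\mathbf Z}_t^\top\hat{\mathbf Z}_{t+1},\qquad
\hat\beta=(\hat{\mathbf Z}_T^\top\hat{\mathbf Z}_T)^\dagger\hat{\mathbf Z}_T^\top\mathbf Y.\tag{3}
$$

Its kernel form uses $\kappa(x,x')=\langle\hat\Phi(x),\hat\Phi(x')\rangle$ and the Gram matrices $\hat{\mathbf K}_t=\hat{\mathbf Z}_t\hat{\mathbf Z}_t^\top$, and returns

$$
\hat h_{\mathrm P}=\sum_{i=1}^m\alpha_i\,\kappa(x_{i,1},\cdot),\qquad
\boldsymbol\alpha=[\alpha_1,\dots,\alpha_m]^\top=\hat{\mathbf K}_1^\dagger\Big[\prod_{t=2}^T\hat{\mathbf K}_t\hat{\mathbf K}_t^\dagger\Big]\mathbf Y.\tag{4}
$$

### 3.2 The risk identity

**Theorem 1 (Jung and Johansson, 2022).** *Suppose that Assumption 1 holds and that $\hat\Phi=B\Phi$ for some $B\in\mathbb R^{\hat d\times d}$ with linearly independent columns. Then, for every $m\ge1$ and either form of generalized LuPTS,*

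$$
\overline R(\mathscr A_{\mathrm C})=\overline R(\mathscr A_{\mathrm P})+\mathbb E_{\hat h_{\mathrm P},X_1}\big[\mathrm{Var}_D(\hat h_{\mathrm C}(X_1)\mid\hat h_{\mathrm P})\big].\tag{5}
$$

*Proof sketch.* Let $P_t$ be the orthogonal projection onto the column space of $\hat{\mathbf Z}_t$. Generalized LuPTS is OLS with the labels $\mathbf Y$ replaced by $P_2\cdots P_T\mathbf Y$. Each $P_t$ is the mean of two orthogonal matrices, $I$ and $2P_t-I$, both of which fix $\mathbf Z_t$. Choose one by a coin toss and apply it to all data after time $t$. This changes neither the distribution of the data nor the regressions in (3), and the new labels have mean $P_2\cdots P_T\mathbf Y$ over the coins. The bias-variance decomposition over the coins gives (5). See Appendix A for the full proof. $\square$

Mirroring at a single time point gives a finer comparison. For $S\subseteq\{2,\dots,T\}$, let $\mathscr A_S$ be generalized LuPTS run on the time points $\{1\}\cup S$ and the outcome. Thus $\mathscr A_\emptyset=\mathscr A_{\mathrm C}$ and $\mathscr A_{\{2,\dots,T\}}=\mathscr A_{\mathrm P}$.

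**Proposition 1.** *Under the conditions of Theorem 1, $S_1\subseteq S_2$ implies $\overline R(\mathscr A_{S_2})\le\overline R(\mathscr A_{S_1})$. The same holds for any test distribution and any nonnegative loss that is convex in the prediction.*

*Proof sketch.* Adding time point $t$ amounts to averaging the previous learner over the data set and its mirror image at $t$. See Appendix B. $\square$

**Remarks.** The original statement has the variance term subtracted from $\overline R(\mathscr A_{\mathrm C})$. This is equivalent to (5) when that term is finite, and reads $\infty-\infty$ otherwise. Hence (5) covers every case in which the original formula is defined.

Our proof does not reduce to $B=I$, and without a rank assumption the predictions do depend on $B$. For example, let every baseline state in the training set equal $(1,1)^\top$, and let $\bar y$ be the mean label. The classical prediction at the latent state $(1,0)^\top$ is $\bar y/2$ for $B=I$ and $\bar y/5$ for $B=\mathrm{diag}(1,2)$. If $Z_1$ has an atom at $(1,1)^\top$, such training sets have positive probability for every $m$.

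## 4 Related work

The closest work is Karlsson et al. (2022). Their Remark 1 explains their key lemma by noting that samples mirrored in a fitted regression plane are equally likely and give the same fit. Mirroring $\mathbf Z_{t+1}$ alone preserves $\hat A_t$ but in general changes $\hat A_{t+1}$, whereas our coupling preserves all coefficients at once. The interpretation of LuPTS as a Rao–Blackwell improvement of OLS (Rao, 1945; Blackwell, 1947) is also theirs. They work with isotropic noise and remark that this restriction can be lifted.

Two further ingredients are familiar from other settings. Orthogonal transformations of Gaussian residuals are used to generate equally distributed data sets in rotation tests (Langsrud, 2005) and in goodness-of-fit tests for graphical models (Lin et al., 2023). Variance reduction by averaging over symmetries underlies the analysis of data augmentation by Chen et al. (2020).

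Guo and Perković (2022) prove the efficiency of recursive least squares on directed acyclic graphs, and Somalwar et al. (2026) compare single-step and multi-step predictors in linear systems. These comparisons are asymptotic, while (5) is exact at each sample size.

## 5 Discussion

We have shown that generalized LuPTS is the classical learner averaged over $2^{T-1}$ identically distributed versions of the training set, and that its risk guarantee follows directly from this fact. Each hypothesis has one role. The independent columns of $B$ ensure that the reflection at time $t$ fixes the latent states at that time, and Gaussianity ensures that reflected noise keeps its distribution. If $\hat\Phi$ is misspecified, the reflection may move the latent states, and the argument gives no guarantee. Bounding the resulting change in distribution is a possible route to guarantees for random or learned features.

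## Appendix

## A Proof of Theorem 1

Write $\mathbf Z_{T+1}=\mathbf Y$ and $A_T=\beta$. Then $\mathbf Z_{t+1}=\mathbf Z_tA_t+\mathbf E_{t+1}$ for $1\le t\le T$, where $\mathbf E_{t+1}$ has independent $\mathcal N(0,\Sigma_{t+1})$ rows and is independent of $\mathbf Z_1,\dots,\mathbf Z_t$. Since $\hat{\mathbf Z}_t=\mathbf Z_tB^\top$ for $t\le T$, both learners are functions of $(\mathbf Z_1,\dots,\mathbf Z_{T+1})$, and we identify $D$ with this tuple.

Let $P_t=\hat{\mathbf Z}_t\hat{\mathbf Z}_t^\dagger$ be the orthogonal projection onto the column space of $\hat{\mathbf Z}_t$. As $B^\top$ is surjective, this is also the column space of $\mathbf Z_t$. The standard identities $(M^\top M)^\dagger M^\top=M^\dagger=M^\top(MM^\top)^\dagger$, valid for every real matrix $M$, turn (2) and (3) into

$$
\hat\theta_{\mathrm C}=\hat{\mathbf Z}_1^\dagger\mathbf Y,\qquad
\hat\theta_{\mathrm P}=\hat{\mathbf Z}_1^\dagger P_2\cdots P_T\mathbf Y.\tag{6}
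$$

They also give $\hat{\mathbf K}_t\hat{\mathbf K}_t^\dagger=P_t$ and $\hat{\mathbf Z}_1^\top\boldsymbol\alpha=\hat\theta_{\mathrm P}$, so (3) and (4) define the same predictor.

For $t=2,\dots,T$, let $Q_t$ be $I$ or $2P_t-I$ according to fair coins, independent of each other and of $D$. Then $Q_t$ is orthogonal, $Q_t\mathbf Z_t=\mathbf Z_t$, and $\mathbb E[Q_t\mid D]=P_t$. Put $U_t=Q_2\cdots Q_t$, with $U_1=I$, and define the *mirrored data set* $D'$ by

$$
\mathbf Z_1'=\mathbf Z_1,\qquad \mathbf Z_{t+1}'=U_t\mathbf Z_{t+1}\quad(1\le t\le T).
$$

Primes denote quantities computed from $D'$.

**Lemma 1.** *For every outcome of the coins, (i) $D'$ has the same distribution as $D$, and (ii) $\hat h_{\mathrm P}'=\hat h_{\mathrm P}$. Averaging over the coins, (iii) $\mathbb E[\hat h_{\mathrm C}'(x)\mid D]=\hat h_{\mathrm P}(x)$ for every $x$.*

*Proof.* Since $Q_t$ fixes $\mathbf Z_t$, consecutive states are multiplied by the same orthogonal matrix:

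$$
(\mathbf Z_t',\mathbf Z_{t+1}')=(U_t\mathbf Z_t,\;U_t\mathbf Z_{t+1})\qquad(1\le t\le T).\tag{7}
$$

(i) By (7), $\mathbf Z_{t+1}'=\mathbf Z_t'A_t+U_t\mathbf E_{t+1}$. Fix the coins and condition on $\mathbf Z_1,\dots,\mathbf Z_t$, which determine $U_t$ and $\mathbf Z_1',\dots,\mathbf Z_t'$. Then $U_t\mathbf E_{t+1}$ is centered Gaussian, and its rows $i$ and $j$ have cross-covariance $(U_tU_t^\top)_{ij}\Sigma_{t+1}=\delta_{ij}\Sigma_{t+1}$. It therefore has the law of $\mathbf E_{t+1}$. So $D'$ has the same initial state and the same transition laws as $D$.

(ii) By (7), the inputs and targets of the $t$-th regression in (3) are both multiplied on the left by $U_t$, which cancels because $U_t^\top U_t=I$.

(iii) By (6), $\hat\theta_{\mathrm C}'=\hat{\mathbf Z}_1^\dagger Q_2\cdots Q_T\mathbf Y$. Given $D$, the $Q_t$ are independent with means $P_t$, so this has mean $\hat\theta_{\mathrm P}$. $\square$

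**Proof of Theorem 1.** Fix $x$ and $c\in\mathbb R^q$. Given $D$, the vector $\hat h_{\mathrm C}'(x)$ takes finitely many values, and its mean is $\hat h_{\mathrm P}(x)$ by (iii). Expanding the square,

$$
\mathbb E\big[\|\hat h_{\mathrm C}'(x)-c\|^2\mid D\big]
=\|\hat h_{\mathrm P}(x)-c\|^2+\mathbb E\big[\|\hat h_{\mathrm C}'(x)-\hat h_{\mathrm P}(x)\|^2\mid D\big].
$$

Take conditional expectations given $\hat h_{\mathrm P}$. By (i) and (ii), the pair $(\hat h_{\mathrm C}',\hat h_{\mathrm P})=(\hat h_{\mathrm C}',\hat h_{\mathrm P}')$ has the same law as $(\hat h_{\mathrm C},\hat h_{\mathrm P})$, so we may drop the primes. Almost surely,

$$
\mathbb E\big[\|\hat h_{\mathrm C}(x)-c\|^2\mid\hat h_{\mathrm P}\big]
=\|\hat h_{\mathrm P}(x)-c\|^2+\mathbb E\big[\|\hat h_{\mathrm C}(x)-\hat h_{\mathrm P}(x)\|^2\mid\hat h_{\mathrm P}\big].\tag{8}
$$

Taking the infimum over $c\in\mathbb Q^q$ shows, by (1), that the last term is $\mathrm{Var}_D(\hat h_{\mathrm C}(x)\mid\hat h_{\mathrm P})$. Now take expectations in (8) and integrate $(x,c)$ against the law of the test pair $(X_1,Y)$. All terms are nonnegative, so Tonelli's theorem applies without moment conditions and gives (5). $\blacksquare$

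## B Proof of Proposition 1

It suffices to add one time point $t\notin S$ to a set $S$. As in (6), the weights of the two learners are

$$
\hat\theta_S=MN\mathbf Y,\qquad \hat\theta_{S\cup\{t\}}=MP_tN\mathbf Y,
\qquad\text{where}\quad
M=\hat{\mathbf Z}_1^\dagger\prod_{s\in S,\,s<t}P_s,\quad N=\prod_{s\in S,\,s>t}P_s.
$$

Let $H=2P_t-I$, and form $D'$ with $Q_t=H$ and $Q_s=I$ for $s\ne t$. Then $M'=M$, $N'=HNH$ and $\mathbf Y'=H\mathbf Y$. Since $H^2=I$, we get $\hat\theta_S'=MHN\mathbf Y$, and so

$$
\hat\theta_{S\cup\{t\}}=\tfrac12\big(\hat\theta_S+\hat\theta_S'\big).
$$

By convexity, the loss of $\hat\theta_{S\cup\{t\}}$ at any test pair is at most the average of the losses of $\hat\theta_S$ and $\hat\theta_S'$. These two have the same expectation by Lemma 1(i). $\blacksquare$
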